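# The Price of Feedback: Counterfactually Optimal Action Sequences in Typical Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

A clinician who reviews a long course of treatment may ask which few decisions, made differently, would have helped the patient most. In continuous state spaces this problem is NP-hard, and what a polynomial-time algorithm can guarantee was left open. However, the known hardness proof picks both the causal model and the episode adversarially. In applications, one model is fixed and the episodes are sampled from it.

We determine the approximability of the problem in this setting, for bijective causal models with mixing transitions. Suppose that a fraction $\alpha$ of the actions may be changed, and that the policy behind the episode consults the state with probability $\eta$. Then the best polynomial-time approximation ratio is exactly
$$\frac{\alpha}{\min\{1,\alpha+\eta\}}.$$
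A simple search attains this ratio in any dimension, with no Lipschitz assumption. Under the learning with errors assumption, no efficient algorithm beats it, even on four-dimensional models with additive Gaussian noise. We also show that feedback lets the counterfactuals of an almost memoryless process simulate Turing machines without error. As a consequence, the long-run benefit of changing a single action is uncomputable.

## 1 Introduction

Would a reactor have stayed within its limits, had the operator made a handful of different adjustments? Would a patient have left intensive care sooner under a slightly different dosing schedule? Questions like these concern one particular episode of a decision process. To answer them, one models the process with a structural causal model (SCM), infers the noise that acted during the episode, and replays that noise under other actions [3, 4].

Tsirtsis et al. [2] asked for the best action sequence that differs from the observed one in at most $k$ steps, and gave a polynomial-time method for finite state spaces. The work closest to ours is by Tsirtsis and Gomez-Rodriguez [1], who studied continuous states and bijective SCMs. They proved that the problem is NP-hard, designed an exact $A^*$ search, and asked for polynomial-time algorithms with approximation guarantees.

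Their reduction writes a partition instance into the reward function and into an episode of probability zero. It therefore leaves open whether the episodes that a given process actually generates are hard. There is reason to expect that they are not. A process with Gaussian noise and bounded drift forgets its past in a constant number of steps, and such noise is known to remove the computational power of dynamical systems [16, 17].

We find that the answer depends on a quantity that plays no role in the worst case: how much the *observed* policy reacts to the state. A counterfactual sequence inherits most of its actions from the observed episode. These actions carry information about the observed states, and the relation between the two trajectories can have unbounded memory even if each trajectory has almost none. Appendix A discusses other related work.

**Our contributions.** We fix an SCM with mixing transitions and sample an episode of length $T$ from it. We allow $k=\alpha T$ changes and let $\eta$ be the probability that the policy consults the state.

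(i) We construct SCMs in which $k$ changes can earn about $\min\{T,k+\eta T\}$, while efficient algorithms earn at most about $k$, under the learning with errors assumption (Theorem 1).

(ii) We give a matching algorithm (Theorem 2). Thus the optimal ratio is $\alpha/\min\{1,\alpha+\eta\}$. In particular, episodes from randomized trials, where $\eta=0$, can be optimized almost perfectly.

(iii) We embed arbitrary computations in the difference between the observed and the counterfactual trajectory (Proposition 1). This gives an unconditional undecidability result (Theorem 3). For $\eta=1$, it also shows that the hardness needs only the average-case hardness of NP (Theorem 4).

## 2 A Causal Model of Sequential Decision Making with Feedback

We use the model of [1]. States lie in $\mathbb R^D$, actions lie in a finite set $\mathcal A$ of size $N$, and rewards $R(s,a)$ lie in $[0,1]$. The process evolves as
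$$A_t\sim\pi(\cdot\mid S_t),\qquad S_{t+1}=g_S(S_t,A_t,U_t).$$
The noise variables $U_t$ are i.i.d. and independent of $S_0$ and of the policy's randomness. We regard the policy $\pi$ and the law of $S_0$ as part of the SCM.

The SCM is *bijective* [5], that is, $g_S$ is invertible in its last argument. An episode $\tau=\{(s_t,a_t)\}_{t<T}$ therefore determines the noise values $u_t$. An alternative action sequence $\mathbf a'$ has the counterfactual states
$$s'_0=s_0,\qquad s'_{t+1}=g_S(s'_t,a'_t,u_t)$$
and the outcome $o_\tau(\mathbf a')=\sum_{t<T}R(s'_t,a'_t)$. We write $\mathrm{ch}(\mathbf a')$ for the number of steps with $a'_t\ne a_t$.

**Definition 1.** An SCM is *mixing* if its transitions have densities $p(s'\mid s,a)\ge f(s')$ for one everywhere positive measurable function $f$.

**Definition 2.** An SCM has *feedback at most* $\eta$ if $\pi(\cdot\mid s)=(1-\eta)\,\pi_0+\eta\,\pi_1(\cdot\mid s)$ for some policy $\pi_1$ and some distribution $\pi_0$ that does not depend on $s$.

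The least such value is $\eta=1-\sum_a\inf_s\pi(a\mid s)$, and every SCM has feedback at most $1$. Location-scale models with Gaussian noise are mixing whenever the location is bounded and the scale is bounded above and away from zero.

Our lower bounds hold in a much narrower class.

**Definition 3.** An SCM is *Gaussian* if $S_{t+1}=h(S_t,A_t)+U_t$ with $S_0,U_t\sim\mathcal N(0,\sigma^2I)$, where $h$ and $R$ are bounded, Lipschitz in the state, and computable in polynomial time to any requested number of bits.

**On the class of Gaussian SCMs.** These models are mixing. They are also Lipschitz-continuous and element-wise bijective, so they meet the conditions under which [1] proves counterfactual identifiability.

All our constructions work for any rational $\sigma\ge1$, with $\sup\|h\|$ bounded independently of $\sigma$. Any two transition distributions are then within total variation distance $\sup\|h\|/\sigma$. For large $\sigma$, the next state is almost independent of the present state and action, and the myopic policy is almost optimal for ordinary planning.

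## 3 Problem statement

Let
$$\mathrm{OPT}_k(\tau)=\max\{o_\tau(\mathbf a'):\mathrm{ch}(\mathbf a')\le k\}.$$
We fix the SCM, sample $\tau$ from it, and let $T\to\infty$. An event holds *with high probability* (whp) if its probability tends to $1$. A term $o(T)$ is one whose ratio to $T$ tends to $0$ in probability.

An algorithm is *efficient* if it runs in randomized polynomial time, given the observed actions and access to the binary digits of the observed states. It may be tailored to the SCM.

Since the only input is a random episode, a lower bound needs an average-case assumption. We use learning with errors (LWE). Regev [11] derived it from the worst-case quantum hardness of approximating lattice problems within polynomial factors.

**Assumption 1 (LWE).** Fix any integer $C\ge1$, let $q$ be the least prime that is at least $\lambda^C$, and let $s\in\mathbb Z_q^\lambda$ be uniform. No efficient algorithm distinguishes polynomially many pairs $(g,\langle g,s\rangle+e \bmod q)$ from uniform pairs with non-negligible advantage. Here each $g\in\mathbb Z_q^\lambda$ is uniform, and each $e$ is an $\mathcal N(0,\lambda)$ variable rounded to the nearest integer.

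**Theorem 1.** For every rational $\eta\in(0,1]$ and every $\varepsilon>0$, there is a Gaussian SCM with $D=4$ and feedback at most $\eta$ that has the following properties.

(a) Whp, the observed outcome is at most $\varepsilon T$, and for all $k\ge\varepsilon T$,
$$\mathrm{OPT}_k\ge\min\{T,k+\eta T\}-\varepsilon T.$$

(b) Under Assumption 1, the output $\mathbf a'$ of any efficient algorithm satisfies, whp,
$$o_\tau(\mathbf a')\le\mathrm{ch}(\mathbf a')+\varepsilon T.$$

Moreover, $\pi_0$ is uniform. Hence, for $\eta<1$, the probability of every action in every state is bounded away from zero.

All proofs are in Appendix B. At a high level, the state consists of a *target*, a *switch*, a *guard* and a random weight. When the policy consults the state, its action reports the positions of the switch and the guard. These reports stay correct in the counterfactual episode for as long as the respective coordinate agrees with its observed value. Both coordinates are chaotic, so a loss of agreement is permanent.

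Steering the target requires a correct report of the switch. Earning reward requires a well-placed target, an incorrect report of the switch and a correct report of the guard. Tampering with the switch's report disturbs the guard. To earn reward at unchanged steps, one must therefore do all the steering first and then disturb the switch once. Steering that far ahead is a random subset-sum problem whose weights are supplied by the noise.

## 4 Finding near-optimal counterfactual action sequences via block search

The algorithm that matches Theorem 1 optimizes short blocks one after another. It concentrates its budget on an initial part of the episode, where it can afford to overwrite the actions that used feedback as well.

**Algorithm 1 (block search).** The inputs are $\tau$, the rates $\alpha$ and $\eta$, and a budget $k'$.

1. Set $L=\lceil\sqrt{\log T}\rceil$ and $j=\min\{L,\lceil(\alpha+\eta)L+L^{2/3}\rceil\}$. Split the episode into consecutive blocks of length $L$.
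2. Process the first $\min\{\lfloor T/L\rfloor,\lfloor k'/j\rfloor\}$ blocks in order. In each block, start from the counterfactual state reached so far and try all action sequences with at most $j$ changes. Keep one with the largest reward within the block.
3. Leave all remaining actions unchanged.

The algorithm makes at most $k'$ changes. It uses $O(TN^L)=T^{1+o(1)}$ evaluations of $g_S$, its inverse and $R$. It does not need to know at which steps the policy consulted the state.

**Theorem 2.** Fix a mixing bijective SCM with feedback at most $\eta$, and let $\alpha,\alpha'\in(0,1]$. With budget $k'=\lfloor\alpha'T\rfloor$, Algorithm 1 returns a sequence $\mathbf a'$ with
$$o_\tau(\mathbf a')\ \ge\ \min\Big\{1,\frac{\alpha'}{\min\{1,\alpha+\eta\}}\Big\}\cdot\mathrm{OPT}_{\lfloor\alpha T\rfloor}(\tau)-o(T).$$

The proof relaxes the problem by making changes free at the steps that used feedback. The relaxed problem no longer involves the observed states, and its value obeys a law of large numbers. Together, the two theorems give our main result.

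**Corollary 1.** Fix $\alpha\in(0,1]$ and $\eta\in[0,1]$, and let $k=\lfloor\alpha T\rfloor$. Call $\rho$ achievable if, for every Gaussian SCM with feedback at most $\eta$, some efficient algorithm obtains outcome at least $\rho\cdot\mathrm{OPT}_k-o(T)$ with at most $k$ changes. Under Assumption 1, the largest achievable ratio is
$$\rho=\frac{\alpha}{\min\{1,\alpha+\eta\}}.$$

Indeed, Theorem 2 with $\alpha'=\alpha$ achieves this ratio. Theorem 1 bounds every achievable ratio by $(\alpha+\varepsilon)/(\min\{1,\alpha+\eta\}-\varepsilon)$ for all small $\varepsilon$. An irrational $\eta$ is approximated from below, and the bound is trivial for $\eta=0$.

The same theorems give the price of feedback in terms of the budget. An extra $\eta T$ changes always suffice to match $\mathrm{OPT}_k$ up to $o(T)$. If $\alpha+\eta\le1$, no smaller constant fraction of $T$ suffices in general.

## 5 Counterfactual episodes can simulate Turing machines

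We now look at how much computation full feedback can hide.

**Random-head machines.** A *random-head machine* has a finite control and $m$ two-way infinite tapes. It starts with blank tapes in an *idle* state. At each step it receives two inputs:

- a uniformly random symbol $\omega$, which contains one direction and one coin for each tape;
- a *hint* $c\in\{0,1\}^m$.

From these inputs, its state and the scanned symbols, it computes a new state and overwrites the scanned cells. Each head then moves in the direction given by $\omega$. An idle machine that scans blanks and receives $c=0$ stays idle and writes blanks. Some non-idle states are *rewarding*, and $\mathrm{pay}(\boldsymbol\omega,\mathbf c)$ counts the steps $t<T$ spent in them.

**Proposition 1.** From a random-head machine and a rational $\varepsilon>0$, one can compute a Gaussian SCM with $D=2m+2$ whose actions include components $\omega$ and $c$. The observed $\omega_t$ are i.i.d. uniform, the observed hints are $0$, and the following hold.

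(a) Replacing the hints by $\mathbf c$, and changing nothing else, gives outcome exactly $\mathrm{pay}(\boldsymbol\omega,\mathbf c)$.

(b) Whp, every sequence $\mathbf a'$, with hints $\mathbf c$, satisfies
$$o_\tau(\mathbf a')\le\mathrm{pay}(\boldsymbol\omega,\mathbf c)+\mathrm{ch}(\mathbf a')+\varepsilon T.$$

The machine's configuration is stored in $s'_t-s_t$, from which the noise cancels. The observed action reports a rounded copy of $s_t$, and this lets the counterfactual process read the leading digits of the difference. The heads must move at random because both trajectories have to be stretched and contracted at the same steps.

**Undecidability.** Our first consequence is unconditional.

**Theorem 3.** From a Turing machine and a rational $\varepsilon>0$, one can compute a Gaussian SCM with $D=4$ and observed outcome $0$ that has the following property. If the machine halts on the empty input, then $\mathrm{OPT}_1\ge T-o(T)$. Otherwise, whp, $\mathrm{OPT}_k\le k+\varepsilon T$ for all $k$.

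**Hardness from a generic assumption.** Our second consequence replaces LWE by the following.

**Assumption 2.** There is a polynomial-time predicate $V(x,w)$, with $|w|$ polynomial in $|x|$, such that a uniform $x\in\{0,1\}^n$ has a witness $w$ with probability tending to $1$, but every efficient algorithm finds one only with negligible probability.

This assumption follows from the existence of one-way functions. Up to the distinction between infinitely many and almost all input lengths, it is equivalent to the average-case hardness of NP. See [15] for both facts.

**Theorem 4.** Under Assumption 2, for every $\varepsilon>0$ there is a Gaussian SCM with $D=8$ and observed outcome $0$ such that $\mathrm{OPT}_{\lfloor T^\varepsilon\rfloor}\ge T-o(T)$, while the output of any efficient algorithm satisfies $o_\tau(\mathbf a')\le\mathrm{ch}(\mathbf a')+\varepsilon T$ whp.

An assumption of this kind cannot be avoided, since the conclusion itself describes an NP search problem that is hard on an efficiently samplable distribution.

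## 6 Conclusions

We have determined how well counterfactually optimal action sequences can be approximated on the episodes of a fixed mixing SCM. Over this class, the optimal ratio depends only on the budget and on the feedback in the observed policy.

The results are asymptotic in $T$. The error term of Theorem 2 depends on the SCM, and we give no rate for it. In the hard SCMs, the number of actions and the Lipschitz constants are independent of $T$ but very large. Thus nothing here conflicts with the good performance of $A^*$ on the short episodes studied in [1].

Two questions remain. One is to find natural conditions under which Theorem 2 has an explicit rate. The other is whether Theorem 1 follows from Assumption 2 when $\eta<1$.

## A Further related work

**Counterfactual and hindsight planning.** Later work on finite state spaces studies how long an observation influences a counterfactual path [6], and how to handle uncertainty about the SCM [7]. For $k=T$, our problem is the perfect-information relaxation of [8]. In tabular models, planning with a fixed look-ahead of two or more steps is NP-hard [9] but can be approximated efficiently [10]. To our knowledge, none of these works considers the average-case complexity for a fixed model, or its dependence on the observed policy.

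**Block algorithms.** Optimizing block by block is a classical way to approach a superadditive limit, for example on random trees [20] and in percolation decision processes [21]. Our proof of Theorem 2 combines it with the splitting technique [22] and with the relaxation described in Section 4.

**Lattice-based hardness.** Replacing a uniform matrix by an indistinguishable *lossy* one is an idea from [12, 13]. Vafa and Vaikuntanathan [14] base the average-case hardness of number partitioning on lattice problems, also by packing vectors into real numbers. Such results do not apply directly here, because a stationary mixing process offers small, easy instances throughout the episode. The switch and the guard are what force one large instance to be solved.

**Computation in noisy dynamical systems.** Encoding stacks in the digits of real numbers is standard [18, 19]. The limits that noise imposes on such encodings [16, 17] concern a single trajectory. Proposition 1 shows that they do not extend to a trajectory and its counterfactual.

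## B Proofs

For an even integer $P\ge4$, divide $\mathbb R/\mathbb Z$ into the cells $[(b-1)/P,b/P)$, $b\in\{1,\dots,P\}$, and let $\mathrm{cell}_P(y)$ be the index of the cell containing $y$. Define
$$\Lambda_P(y)=\mathrm{dist}(Py,2\mathbb Z),\qquad \mu_P(y,b)=\max\{0,\,1-2P\cdot\mathrm{dist}(y,\text{cell }b)\},$$
where the second distance is taken in $\mathbb R/\mathbb Z$. Both functions are $1$-periodic and Lipschitz, with values in $[0,1]$. The function $\mu_P(\cdot,b)$ equals $1$ on cell $b$ and vanishes outside that cell and its two neighbors. Also, $\Lambda_P(y)\equiv\pm Py\pmod 1$. We write $\|y\|_{\mathbb Z}$ for the distance from $y$ to the nearest integer.

We use three elementary facts.

- **(F1)** If $Y$ is uniform modulo $1$, then $\Lambda_P(Y)$ is uniform on $[0,1]$ and independent of $\mathrm{cell}_P(Y)$. Hence $\ell\Lambda_P(Y)+u$ is uniform modulo $1$ and independent of that cell, for every positive integer $\ell$ and real $u$.
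- **(F2)** An integer matrix with nonzero determinant preserves the uniform distribution on $(\mathbb R/\mathbb Z)^2$.
- **(F3)** For $\sigma\ge1$, the density of $\mathcal N(0,\sigma^2)$ modulo $1$ is at most $1+2\sum_{i\ge1}e^{-2\pi^2i^2}<2$. In an upper bound on a probability, we may therefore treat one such variable as uniform modulo $1$ at the cost of a factor $2$.

### B.1 Proof of Theorem 1

**The construction.** Choose $\delta\le\min\{\varepsilon,1\}/5$ such that $1/\delta$ is an integer, and set
$$m=\Big\lceil\frac2{\eta\delta}\Big\rceil,\quad \kappa=\frac{\delta}{4m},\quad Q=2^{14/\delta},\quad M=Q^m,\quad P=4\cdot8^{1/\kappa},\quad H=4(4P)^{1/\delta}.$$

A state $s=(x,y,z,v)$ consists of the target $x$, the switch $y$, the guard $z$ and the weight coordinate $v$. An action is a tuple $a=(c,d,b,e)$ with
$$c\in\{0,\dots,M-1\},\quad d\in\{1,2\},\quad b\in\{1,\dots,P\},\quad e\in\{1,\dots,H\}.$$
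With $\Phi$ the standard normal distribution function, let
$$h(s,a)=\Big(\Lambda_Q(x)+\mu_P(y,b)\,c\,\Phi(v/\sigma),\ \ d\,\Lambda_P(y),\ \ b\,\Lambda_H(z),\ \ 0\Big),$$
$$R(s,a)=\mu_Q(x,1)\,\big(1-\mu_P(y,b)\big)\,\mu_H(z,e).$$

The policy draws a uniform action. Then, with probability $\eta$, it overwrites the *reports* $b$ and $e$ by $\mathrm{cell}_P(y)$ and $\mathrm{cell}_H(z)$. Let $F$ be the set of steps at which it does so. The *weights* $w_t=\Phi(v_t/\sigma)$ are i.i.d. uniform on $[0,1]$.

The next lemma, proved in Appendix B.1.1, expresses that a loss of agreement is permanent.

**Lemma 1.** Fix an even $P\ge4$, a set $F$, and two sequences of positive integers $(\ell_t)_{t<T}$ and $(\ell'_t)_{t<T}$. Let $n$ be the first index at which they differ, with $n=T$ if there is none. Let $Y_0=Y'_0$ and the $U_t$ be independent $\mathcal N(0,\sigma^2)$ variables, and put
$$Y_{t+1}=\ell_t\Lambda_P(Y_t)+U_t,\qquad Y'_{t+1}=\ell'_t\Lambda_P(Y'_t)+U_t.$$
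Let $b_t=\mathrm{cell}_P(Y_t)$ for $t\in F$, and let $b_t$ be independent and uniform otherwise. Call $t$ *spurious* if $\mu_P(Y'_t,b_t)>0$ and either $t\notin F$ or $t>n$. Then, for any $\kappa>0$, the probability of at least $\kappa T$ spurious steps is at most $4\cdot2^T(3/P)^{\kappa T}$.

The counterfactual switch $y'$ depends on $\mathbf a'$ only through $\mathbf d'$, and the counterfactual guard $z'$ only through $\mathbf b'$. Apply Lemma 1 to the switch, conditionally on $F$ and $\mathbf d$. Apply it also to the guard, conditionally on $F$ and $\mathbf b$. In both cases, spurious steps are defined using the *observed* reports.

Take union bounds over the $2^T$ choices of $\mathbf d'$ and the $P^T$ choices of $\mathbf b'$. With probability at least $1-8\cdot2^{-T}$, we obtain:

- **(E1)** For every $\mathbf d'$, the set $B(\mathbf d')$ of spurious steps of the switch has fewer than $\kappa T$ elements.
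- **(E2)** For every $\mathbf b'$, the guard has fewer than $\delta T$ spurious steps.

These events and the observed actions are independent of $x_0$ and of the weights.

**Proof of (a).** In the observed episode, the reward vanishes on $F$. Outside $F$, it is positive only at spurious steps of the guard. By (E2), the observed outcome is less than $\delta T$.

Let $n=\lfloor\delta T\rfloor$ and $I=F\cap[0,n)$. Whp, $|I|\ge\frac34\eta\delta T$ and $|F|\ge(\eta-\delta)T$. For $\mathbf c\in\{0,\dots,M-1\}^I$, consider the sequence that uses these values on $I$, flips $d_n$, and changes nothing else. All these sequences have $z'=z$ and share the same $y'$.

Condition on all the underlying randomness except $x_0$ and $(w_t)_{t\in I}$, and treat $x_0$ as uniform by (F3). The targets evolve as
$$x^{\mathbf c}_{t+1}=\Lambda_Q(x^{\mathbf c}_t)+\mathbb 1[t\in I]\,c_tw_t+\theta_t,$$
where the constants $\theta_t$ do not depend on $\mathbf c$.

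Suppose that $\mathbf c$ and $\tilde{\mathbf c}$ first differ at $i\in I$. By (F1), the common value $\Lambda_Q(x^{\mathbf c}_i)$ is uniform, and it is independent of $w_i$. By (F2), the pair $(x^{\mathbf c}_{i+1},x^{\tilde{\mathbf c}}_{i+1})$ is uniform on $(\mathbb R/\mathbb Z)^2$. The later weights are independent of this pair, so by (F1) it is still uniform at time $n$. Hence the events
$$\mathcal G_{\mathbf c}=\{\mathrm{cell}_Q(x^{\mathbf c}_t)=1\text{ for all }n\le t<T\}$$
are pairwise independent, and each has probability $Q^{-(T-n)}$. By Chebyshev's inequality, none of them occurs with probability at most $Q^T/M^{|I|}\le Q^{-T/2}$.

Take $\mathbf c$ for which $\mathcal G_{\mathbf c}$ occurs. At every step $t>n$ outside $B(\mathbf d')$, the reward equals $\mu_H(z_t,e'_t)$, which is $1$ for $t\in F$. Spend the remaining $k-n-1$ changes on setting $e'_t=\mathrm{cell}_H(z_t)$ at steps $t>n$ outside $F$. This does not affect the states. For large $T$, the outcome is at least
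$$\min\{T-n-1,\ |F|+k-2n-2\}-\kappa T\ \ge\ \min\{T,k+\eta T\}-\varepsilon T.$$

**Proof of (b).** Let $\lambda=\lfloor\sqrt T\rfloor$ and $C=25/\delta$, and let $q$ be as in Assumption 1. Put $r=\lceil\log_q(MTQ^{T+1})\rceil$. Given a matrix $W\in\{0,\dots,q-1\}^{T\times r}$, define
$$\xi_t=\sum_{i=1}^rW_{t,i}\,q^{-i}+\vartheta_t\,q^{-r},\qquad w_t=Q^{t+1}\xi_t\bmod1,\qquad v_t=\sigma\Phi^{-1}(w_t),$$
where the $\vartheta_t$ are independent and uniform on $[0,1)$. Generate the rest of the episode as usual. If $W$ is uniform, the episode has the correct law.

Call $W$ *lossy* if it is drawn as $W=GK+E\bmod q$. Here $G\in\mathbb Z_q^{T\times\lambda}$ and $K\in\mathbb Z_q^{\lambda\times r}$ are uniform, and $E$ has independent rounded $\mathcal N(0,\lambda)$ entries. Replacing one column at a time shows that, under Assumption 1, lossy and uniform matrices are computationally indistinguishable. The following lemma is proved in Appendix B.1.2.

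**Lemma 2.** If $W$ is lossy, then, except with negligible probability, every $\mathbf a'$ satisfies $o_\tau(\mathbf a')\le\mathrm{ch}(\mathbf a')+2\delta T$.

Given an efficient algorithm, consider this test. It builds the episode from $W$, runs the algorithm, and evaluates the output's outcome to within $1$. It accepts if the estimate exceeds $\mathrm{ch}(\mathbf a')+3\delta T$.

Since $h$ and $R$ are Lipschitz, polynomially many bits of precision suffice. In both cases, rounding alters an observed action only with negligible probability, because $y_t$ and $z_t$ have bounded densities modulo $1$. For uniform $W$, the same holds for the digits supplied to the algorithm. For lossy $W$, these digits are irrelevant, since Lemma 2 covers all outputs.

Thus the test accepts lossy matrices with negligible probability. It accepts uniform matrices at least as often as the algorithm violates (b), up to a negligible term. Given $\lambda$, the distinguisher picks $T$ uniformly among the $2\lambda+1$ values with $\lfloor\sqrt T\rfloor=\lambda$, which costs only a polynomial factor. By Assumption 1, the algorithm violates (b) with negligible probability. ∎

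#### B.1.1 Proof of Lemma 1

By (F3), at the cost of a factor $4$, we may treat $Y_0$ and $U_n$ as uniform modulo $1$. Condition on the other noise variables.

Suppose that $n<T$. By (F1), $X=\Lambda_P(Y_n)=\Lambda_P(Y'_n)$ is uniform. By (F2), so is the pair
$$(Y_{n+1},Y'_{n+1})=(\ell_nX+U_n,\ \ell'_nX+U_n)\bmod 1.$$
By (F1) again, the cells of $Y_t$ and $Y'_t$ for all $t>n$ are mutually independent and uniform. For any $n$, the reports outside $F$ are uniform and independent of everything else.

At a spurious step, $b_t$ equals or neighbors $\mathrm{cell}_P(Y'_t)$. Hence any fixed set of $\lceil\kappa T\rceil$ steps consists of spurious steps with probability at most $(3/P)^{\kappa T}$. There are at most $2^T$ such sets. ∎

#### B.1.2 Proof of Lemma 2

**Lossy weights have few sums.** Let
$$Z=\Big\{\sum_{t}p_t\sum_{i}W_{t,i}\,q^{-i}:\ p\in\mathbb Z^T,\ \|p\|_\infty\le M\Big\}.$$
Except with negligible probability, all entries of $E$ are at most $\lambda$ in absolute value. The integer vector $p^\top W$ is determined by $p^\top G\bmod q$, by $p^\top E$, and by $\lfloor p^\top W/q\rfloor$. Hence, for large $T$,
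$$|Z|\le q^\lambda\big((2MT\lambda+1)(2MT+1)\big)^r\le q^\lambda T^{3r}=Q^{(6/C+o(1))T}\le Q^{\delta T/4}.$$
Condition on all the underlying randomness except $x_0$. Assume this bound, (E1) and (E2).

**Where reward can be earned.** Given $\mathbf a'$, let $n$ and $n'$ be the first steps at which it changes $d$ and $b$, respectively, with value $T$ if there is no such step. Changed steps contribute at most $\mathrm{ch}(\mathbf a')$ to the outcome. Spurious steps of the guard contribute less than $\delta T$.

Any other step $t$ with positive reward satisfies $t\in F$ and $t\le n'$. It also satisfies $t>n$, since otherwise $\mu_P(y'_t,b_t)=1$. Therefore it is *critical*, by which we mean
$$n<t\le n'\qquad\text{and}\qquad\|x'_t\|_{\mathbb Z}\le2/Q.$$
It remains to show that no sequence has $\delta T$ or more critical steps.

**Encoding the target.** Put $\gamma_i=\mu_P(y'_i,b_i)$, which is determined by $\mathbf d'$. It equals $1$ on $J=F\cap[0,n]$ and vanishes outside $J\cup B(\mathbf d')$.

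Write $\Lambda_Q(x'_i)\equiv\pm Qx'_i$, and let $\varsigma_t$ be the product of these signs over $i<t$. With $u_i$ denoting the noise of the target, for $i<n'$ we have
$$\varsigma_{i+1}x'_{i+1}\equiv Q\varsigma_ix'_i+\varsigma_{i+1}(\gamma_ic'_iw_i+u_i)\pmod1.$$
Unroll this recursion and use $w_i\equiv Q^{i+1}\xi_i$ for $i\in J$. For $n<t\le n'$, we get, modulo $1$,
$$\varsigma_tx'_t\equiv Q^tx_0+Q^t\sum_{i\in J}\varsigma_{i+1}c'_i\xi_i+\sum_{i<t}Q^{t-1-i}\varsigma_{i+1}\big(u_i+\mathbb 1[i\in B(\mathbf d')]\,\gamma_ic'_iw_i\big).$$

The sum over $J$ is within $MTq^{-r}\le Q^{-T-1}$ of some $\zeta\in Z$. Replacing it by $\zeta$ changes the right-hand side by at most $1/Q$. So every critical step satisfies
$$\|Q^tx_0+\varphi_t\|_{\mathbb Z}\le3/Q,\tag{1}$$
where $\varphi_t$ is determined by the conditioned data and by the *code*
$$\big(\mathbf d',\ (\varsigma_i)_i,\ (c'_i)_{i\in B(\mathbf d')},\ \zeta\big).$$
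The set of possible codes does not depend on $x_0$. Its size is at most $4^TM^{\kappa T}|Z|\le4^TQ^{\delta T/2}$.

**The union bound.** For a fixed code, (1) confines the $(t+1)$-st fractional base-$Q$ digit of $x_0$ to at most $7$ values. By (F3), the probability that some code satisfies (1) at $\delta T$ or more steps is at most
$$4^TQ^{\delta T/2}\cdot2\cdot2^T(7/Q)^{\delta T}\le2\cdot56^TQ^{-\delta T/2}=2\,(56/128)^T.\qquad∎$$

### B.2 Proof of Theorem 2

**A relaxed problem.** Realize the policy using i.i.d. variables $\zeta_t\in\mathcal A\cup\{*\}$, independent of the noise. With probability $\eta$, we have $\zeta_t=*$ and the action is drawn from $\pi_1(\cdot\mid S_t)$. Otherwise, $\zeta_t\sim\pi_0$ and $A_t=\zeta_t$.

Let $Y_L(s)$ be the largest total reward over $L$ steps from $s$, under the noise $U_0,U_1,\dots$, among sequences that disagree with $\zeta_t$ at no more than $\lfloor\alpha L\rfloor$ of the steps with $\zeta_t\ne*$. This is a function of $s$ and of the i.i.d. pairs $(\zeta_t,U_t)$ alone. Clearly,
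$$\mathrm{OPT}_{\lfloor\alpha T\rfloor}\le Y_T(S_0).$$

Put $\bar Y_L=\inf_s\mathbb E\,Y_L(s)$. Follow an optimal sequence for $L$ steps, and then an optimal one for $L'$ further steps. The state in between is independent of the later pairs, so $\bar Y_{L+L'}\ge\bar Y_L+\bar Y_{L'}$. By Fekete's lemma, $\bar Y_L/L$ converges to some $v^*\in[0,1]$. We claim that
$$Y_T(S_0)\le v^*T+o(T).\tag{2}$$

**An upper bound on the mean.** Let $\beta=\int f>0$, and let $\nu$ be the distribution with density $f/\beta$. From any state $s$, play $\zeta_t$, replacing $*$ by a fixed action. After each transition, flip a coin with success probability $f(S_{t+1})/p(S_{t+1}\mid S_t,A_t)$.

Given the past, each coin succeeds with probability $\beta$. At the first success, the new state has law $\nu$ and is independent of the later pairs. If this happens within $i$ steps, continue optimally for $T$ steps. Since rewards are nonnegative,
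$$\bar Y_{T+i}\ge\big(1-(1-\beta)^i\big)\,\mathbb E_{s\sim\nu}Y_T(s).$$
Letting $T\to\infty$ and then $i\to\infty$ gives $\limsup_T\mathbb E_{s\sim\nu}Y_T(s)/T\le v^*$.

**Convergence in probability.** Fix $L$ and concatenate optimal sequences for blocks of length $L$. Each block reward lies in $[0,L]$ and has conditional mean at least $\bar Y_L$. By Azuma's inequality, $Y_T(s)\ge T\bar Y_L/L-o(T)$ for $s\sim\nu$. Since $L$ is arbitrary, $\mathbb E\,(v^*-Y_T(s)/T)^+\to0$. Together with the bound on the mean, this shows that $Y_T(s)/T\to v^*$ in probability for $s\sim\nu$.

Because $f$ is positive everywhere, every distribution with a density is absolutely continuous with respect to $\nu$. So the same convergence holds for any such initial distribution. Finally,
$$Y_T(S_0)\le1+\max_{a\in\mathcal A}Y^+_T\big(g_S(S_0,a,U_0)\big),$$
where $Y^+_T$ is defined like $Y_T$ from the pairs at times $1,2,\dots$. Each of these $N$ states has a density and is independent of those pairs. This proves (2).

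**The algorithm.** Now let $L$ and $j$ be as in Algorithm 1. By Hoeffding's inequality, a block contains more than $\eta L+L^{2/3}$ stars with probability at most $e^{-2L^{1/3}}$. Otherwise, an optimal relaxed sequence for the block makes at most $j$ changes, so the algorithm considers it.

The counterfactual state at the start of a block is independent of that block's pairs $(\zeta_t,U_t)$. Hence each processed block has conditional expected reward at least
$$\bar Y_L-Le^{-2L^{1/3}}=(v^*-o(1))L.$$
The processed blocks cover $\rho T-o(T)$ steps, where $\rho=\min\{1,\alpha'/\min\{1,\alpha+\eta\}\}$. By Azuma's inequality, they earn at least $\rho v^*T-o(T)$. The remaining rewards are nonnegative, and (2) completes the proof. ∎

For a Gaussian SCM, $O(T)$ bits of precision suffice to evaluate every block reward to within $1$. This loses only $O(T/L)$ in total, so the algorithm is efficient in the sense of Section 3.

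### B.3 Proof of Proposition 1

**Stacks.** Keep the scanned symbols in the finite control, and represent each tape by two stacks. The symbol $\omega$ then dictates, for each of the $2m$ stacks, whether it is pushed or popped. The control sees the top symbols and chooses the pushed ones.

After padding, we may number both the control states and the stack symbols $0,\dots,G-1$. Symbol $0$ is the blank, and state $0$ is the idle state scanning blanks. Put $B=8G$.

**The construction.** A state is $(x,z)$ with $x=(x^0,\dots,x^{2m})$. An action is $(b,\omega,c,e)$ with $b\in\{0,\dots,4B-1\}^{2m+1}$ and $e\in\{1,\dots,H\}$. Let $\iota$ number the pairs $(b,\omega)$ as $1,\dots,P$, and set $H=4(4P)^{\lceil1/\varepsilon\rceil}$.

The policy rounds $4Bx^i$ to the nearest integer modulo $4B$ to obtain $b^i$. It draws $\omega$ uniformly and sets $c=0$ and $e=\mathrm{cell}_H(z)$.

The drift of $x$ depends on $x$ and $b$ only through $r=x-b/(4B)\bmod1$. For $\gamma\in\{0,\dots,G-1\}^{2m+1}$, let $J_\gamma$ be the box of points $r\equiv\gamma/B+\rho$ with $\|\rho\|_\infty\le1/(4B)$. Suppose that, in state $\gamma^0$ with top symbols $\gamma^1,\dots,\gamma^{2m}$ and input $(\omega,c)$, the machine moves to state $q'$ and pushes symbols $\beta^i$. On $J_\gamma$, define
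$$h^0=\frac{q'}B,\qquad h^i=\begin{cases}B\rho^i&\text{if stack }i\text{ is popped},\\[2pt] (\beta^i+\gamma^i/B+\rho^i)/B&\text{if stack }i\text{ is pushed}.\end{cases}$$
Also let $\chi=1$ on $J_\gamma$ if $\gamma^0$ is rewarding, and $\chi=0$ otherwise.

Extend each formula beyond $J_\gamma$ by multiplying it by $2-4B\|\rho\|_\infty$ clipped to $[0,1]$. The cutoffs of different boxes are never positive at the same point, so the sums over $\gamma$ are bounded, Lipschitz and periodic. Finally, let the drift of $z$ be $\iota(b,\omega)\Lambda_H(z)$, and let $R=\chi(r)\,\mu_H(z,e)$.

**The invariant.** We claim that, until $(b,\omega)$ is first changed, the difference $\Delta=x'_t-x_t$ encodes the machine's configuration:
$$\Delta^0=\frac qB,\qquad\Delta^i=\sum_{l\ge1}\gamma^i_l\,B^{-l}.$$
Here $q$ is the control state and $\gamma^i_1,\gamma^i_2,\dots$ are the symbols of stack $i$, from the top. This holds at $t=0$, where $\Delta=0$.

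Suppose that it holds at time $t$. In the observed episode, $r\equiv\rho$ with $\|\rho\|_\infty\le1/(8B)$, and $c=0$. Hence the observed drift is $0$ for the control, $B\rho^i$ for a pop, and $\rho^i/B$ for a push.

In the counterfactual episode, $r'\equiv\Delta+\rho$. The tail $\theta^i=\Delta^i-\gamma^i_1/B$ satisfies
$$0\le\theta^i\le\frac{G-1}{B(B-1)}\le\frac1{8B}.$$
So $r'$ lies in the box of the true state and top symbols, with residuals $\rho^i+\theta^i$ in the stack coordinates.

Subtract the two transitions. The noise and $\rho$ cancel. What remains is $q'/B$ for the control, $B\theta^i$ for a pop, and $(\beta^i+\Delta^i)/B$ for a push. This encodes the next configuration, which proves the claim.

**The outcome.** If only hints are changed, then $z'=z$ and $\mu_H(z'_t,e_t)=1$ throughout. This gives (a).

In general, the steps before the first change of $(b,\omega)$ earn at most $\mathrm{pay}(\boldsymbol\omega,\mathbf c)$. From then on, a step earns reward only if it is changed or is spurious for $z$. The observed $(b_t,\omega_t)$ are independent of $z_0$ and of the noise of $z$. So Lemma 1 applies, with $F$ containing all steps. A union bound over the $P^T$ alternative sequences shows that, with probability at least $1-4\cdot2^{-T}$, each has fewer than $\varepsilon T$ spurious steps. This gives (b). ∎

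### B.4 Proof of Theorem 3

We first explain how to run a one-tape Turing machine $\mathcal T$ on a tape whose head moves at random. At each of its steps, $\mathcal T$ may read a coin and a hint bit. Without loss of generality, its direction of motion depends only on its state and the scanned symbol.

The random-head machine *wakes up* at the first nonzero hint and marks the scanned cell as the position of $\mathcal T$. Later, it executes one step of $\mathcal T$ whenever its head scans the mark and is about to move in the direction that $\mathcal T$ requires. It then carries the mark along in its control. At all other times, it leaves the configuration of $\mathcal T$ unchanged.

**Lemma 3.** Fix a tape, a wake-up time and integers $j,t\ge1$. There is an event of probability at least $1-5j^2/\sqrt t$, depending only on that tape's directions, on which $\mathcal T$ halts or executes $j$ steps within $t$ steps of waking up. This holds for all coins and hints.

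*Proof.* Number the cells relative to the initial mark. Consider the event that, within $t$ steps, the head reaches $-j$ and then makes $j$ round trips to $j$ and back. Each round trip traverses every edge of $[-j,j]$ in both directions. It therefore executes at least one of the first $j$ steps of $\mathcal T$, if any remain.

The time needed is distributed as the hitting time of the level $l=j+4j^2$ by a simple random walk $X$. By the reflection principle, this time exceeds $t$ with probability $\Pr(-l\le X_t<l)\le l/\sqrt t$. ∎

To prove the theorem, run the given Turing machine in this way on one tape. When it halts, enter a rewarding state forever. Apply Proposition 1 with $m=1$.

If the Turing machine halts, one nonzero hint at time $0$ gives payoff $T-o(T)$ by Lemma 3. Otherwise, the payoff is $0$ for all hints, and part (b) of the proposition applies. ∎

### B.5 Proof of Theorem 4

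**The machine.** Let $\mathcal T$ proceed in four stages.

1. Move right, marking cells, for as long as the hint bit is $1$. Let $n$ be the number of marked cells.
2. Move back left, writing a coin in each marked cell. This produces $x\in\{0,1\}^n$.
3. Read $w$ from the hints, and halt unless $V(x,w)$ holds.
4. Run for at least $n^C$ further steps, and then halt.

Stages 1–3 take at most $(n+2)^{c}$ steps, where $c$ depends only on $V$. Choose an integer $C$ with $c/C<\min\{\varepsilon,1/20\}$. The whole run takes at most $(n+2)^{C'}$ steps for some constant $C'$.

The random-head machine runs three copies of $\mathcal T$, each with its own tape, coins and hint bits. They wake up together. A state is rewarding when all three copies are in stage 4. Apply Proposition 1 with $m=3$ and a rational error parameter of at most $\varepsilon/2$.

Fix a wake-up time $t_0$, a tape $i$ and a length $n$. The times at which the coins of stage 2 are read depend only on $(t_0,i,n)$ and the directions. So the resulting instance $x(t_0,i,n)$ is a function of $\boldsymbol\omega$, and it is uniform given the directions.

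Set $j=\lfloor T^{1/20}\rfloor$ and $t=\lceil T^{9/10}\rceil$, and extend $\boldsymbol\omega$ beyond the horizon. Call a tape *fast at* $t_0$ if the event of Lemma 3 holds. This fails with probability at most $5T^{-0.35}$, independently across tapes. Since $T(5T^{-0.35})^3\to0$, the following hold whp:

- all three tapes are fast at time $0$;
- for every $t_0<T$, at least one tape is fast at $t_0$.

**A good sequence exists.** Wake the machine at time $0$ and use $n=\lceil T^{1/C}\rceil$ in each copy. Whp, all three instances have witnesses, and we supply them as hints.

For large $T$, we have $(n+2)^c\le j$, so all copies reach stage 4 by time $t+1$. They stay there until the horizon, because $n^C\ge T$. The outcome is $T-o(T)$, and the number of changes is at most $1+3(n+2)^c\le T^\varepsilon$.

**It cannot be found efficiently.** Suppose that, for some $p>0$ and infinitely many $T$, an efficient algorithm obtains $o_\tau(\mathbf a')>\mathrm{ch}(\mathbf a')+\varepsilon T$ with probability at least $p$. For large such $T$, with probability at least $p/2$, this happens together with the events above and with Proposition 1(b).

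The hints then have payoff greater than $\varepsilon T/2>t+1$. So all three copies are in stage 4 at some time more than $t$ steps after the wake-up time $t_0$. A copy that is fast at $t_0$ has executed $j$ steps without halting. Its length $n\le T$ therefore satisfies $(n+2)^{C'}\ge j$, which gives $n\ge T^\gamma$ with $\gamma=1/(21C')$. Moreover, the hints contain a witness for $x(t_0,i,n)$.

Thus, for each such $T$, there is a triple $(t_0,i,n)$ with $T^\gamma\le n\le T$ for which the algorithm produces a witness with probability at least $p/(6T^2)$.

Now, given a uniform $x\in\{0,1\}^n$, proceed as follows.

1. Choose $T\in[n,n^{1/\gamma}]$, $t_0<T$ and $i$ uniformly at random.
2. Sample $\boldsymbol\omega$, and overwrite the coins that form $x(t_0,i,n)$ by $x$. Give up if they fall beyond the horizon.
3. Generate the rest of the episode and run the algorithm.
4. Simulate the machine on the returned hints, and output the witness read by copy $i$.

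The episode has the correct law, and rounding has a negligible effect, as in Appendix B.1. This procedure finds a witness with probability $n^{-O(1)}$ for infinitely many $n$, contradicting Assumption 2. ∎
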